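# Commitment over Gaussian channels: the second-order term and the price of concealment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M^*$ be the largest number of messages to which a sender can commit using $n$ uses of an additive white Gaussian noise channel and free noiseless interaction. Either party may cheat, but every sender obeys a block power constraint, with signal-to-noise ratio $P$. Colomer, Deppe, Boche and Winter showed that $(\frac14-o(1))n\ln n$ nats can be committed. We prove that

$$\ln M^*=\frac n4\ln n+\frac n2\ln\frac{\sqrt{P(1+2P)}}{2(1+P)\,s_*}+o(n),$$

where $s_*$ is an explicit function of the binding and soundness errors $\epsilon_b,\epsilon_s$. This holds when the concealment error vanishes subexponentially, and $\epsilon_b,\epsilon_s$ either both vanish subexponentially or are fixed and positive with $\epsilon_b<(1-\epsilon_s)^2$. We also determine $\ln M^*$ up to $O(n)$ whenever the three errors lie in $(0,1/10]$ and $\epsilon_b\epsilon_s\ge e^{-n}$, however small the concealment error is. In particular, for fixed $\epsilon_b,\epsilon_s\in(0,1/10]$, the best concealment error for a single bit is $\exp[-\Theta(n^{5/4}\ln n)]$.

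## I. Introduction

Two parties who distrust each other often need one of them to fix a choice now and disclose it later. Bit-string commitment (BC) is the primitive that does this. In a *commit phase* the sender, Alice, gives the receiver, Bob, some evidence of her message. In a *reveal phase* she announces the message and Bob tests it. A protocol is judged by three errors:

- **Concealment** ($\epsilon_c$): how well Bob can tell two messages apart before the reveal phase.
- **Bindingness** ($\epsilon_b$): how likely Alice is to hold accepted openings of two different messages.
- **Soundness** ($\epsilon_s$): how likely an honest opening is to be rejected.

Noiseless communication cannot make all three small against unbounded parties, but a noisy channel can. For discrete channels the optimal message length is linear in the number $n$ of channel uses.

**Theorem 1** (Winter, Nascimento and Imai [2]). *The commitment capacity of a non-redundant discrete memoryless channel is $\max_{p_X}H(X|Y)$.*

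For the additive white Gaussian noise (AWGN) channel $\mathcal G$, this capacity is infinite [3]. Colomer, Deppe, Boche and Winter recently used deterministic identification (DI) codes to obtain a positive *linearithmic* rate $\ln M/(n\ln n)$. We write $\dot C_{\rm BC}$ for the capacity on that scale. The following is their main theorem, combined with their rate condition for concealment. It is the best earlier result known to us.

**Theorem 2** ([1]). *For $0<\gamma<\frac14$, the linearithmic rate $\frac14-\gamma$ is achievable over $\mathcal G$ in the dishonest setting, with $\epsilon_b=\epsilon_s=2\Phi(-\log_2n)$ and $\epsilon_c=2^{-\frac12\gamma n\log_2n}$. Hence $\dot C_{\rm BC}(\mathcal G)\ge\frac14$.*

Here $\Phi$ is the standard normal distribution function. No converse is given in [1], where it is asked whether multi-layer DI codes [4], [5] could raise the rate to $\frac12$.

Even an exact capacity would leave two questions open. First, the leading term contains neither the power nor the errors, and it exceeds a linear term only by a factor $\ln n$. What is the next term? Second, Theorem 2 gives up rate in return for super-exponential concealment. What does such concealment really cost?

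Theorem 14 answers the first question with the formula in the abstract, for fixed or subexponentially vanishing $\epsilon_b,\epsilon_s$ and subexponentially vanishing $\epsilon_c$. Theorem 15 answers the second up to $O(n)$, for errors at most $1/10$ with $\epsilon_b\epsilon_s\ge e^{-n}$. For example, take $\epsilon_b=\epsilon_s=\exp(-n^{a_1})$ and $\epsilon_c=\exp(-n^{1+a_2})$, with $0<a_1<1$ and $a_2\ge0$. The optimal linearithmic rate is then

$$\max\Big\{0,\ \frac{1-a_1}{4}-a_2\Big\}.$$

Several ingredients come from earlier work. Hash challenges followed by privacy amplification are used in [6]–[8], and the inner projection test is taken from [4], [5]. The converse of [2] decodes the message from the channel input and the conversation. A sender who adds her own noise is familiar from unfair noisy channels [6], [8], [9]. The closest converse is that of [8], which assumes that the conversation is independent of the channel output given the input. We make no such assumption. Converses for commitment through hypothesis testing appear in [10]. Moment matching is a standard way to bring Gaussian mixtures close [11], [12], and Tverberg's theorem was used to construct quantum codes in [14].

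## II. Preliminaries

We scale the noise variance to one. The channel is then $Y=x+Z$ with $Z\sim\mathcal N(0,I_n)$. As in [1], every input, honest or not, satisfies $\|x\|^2\le nP$. We call $\{x:\|x\|^2=nP\}$ the *power sphere*. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$ and $G$ for a standard normal variable, and we set

$$\kappa^2=\frac12+\frac1{4P}.$$

A ball of radius $\sqrt{n\rho}$ has volume at most $(2\pi e\rho)^{n/2}$. A cap of half-angle $\vartheta\le\pi/2$ has relative area at most $\sin^{n-1}\vartheta$. Therefore a ball of radius $\rho<\sqrt{nP}$ covers at most a fraction

$$\big(\rho/\sqrt{nP}\big)^{n-1}\tag{1}$$

of the power sphere.

Interaction allows inputs to depend on past noise. Suppose that each of $Z_1,\dots,Z_d$ is standard normal and independent of the past, and that each $V_i$ is determined before $Z_i$. Then $p(\|Z\|^2-d)+q\langle V,Z\rangle$ is a sum of martingale differences. Its mean is zero and its variance is

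$$2dp^2+q^2\,\mathbb E\|V\|^2.\tag{2}$$

If also $\|V\|^2=nP$ always, then for $p<\frac12$

$$\mathbb E\,e^{p\|Z\|^2+q\langle V,Z\rangle}=(1-2p)^{-d/2}\,e^{q^2nP/(2-4p)}.\tag{3}$$

Indeed, the $i$-th factor has conditional mean $(1-2p)^{-1/2}e^{q^2V_i^2/(2-4p)}$, and the product of these means is constant. The same observation is used for channels with feedback in [16].

We need two known results. Recall that a family of functions into $\{0,1\}^r$ is *2-universal* if any two distinct points collide with probability at most $2^{-r}$.

**Lemma 3** (Leftover hashing [15]). *Suppose that $U$ can be guessed from $V$ with probability at most $p$. Let $f$ be drawn independently from a 2-universal family into $\{0,1\}^r$. Replacing $f(U)$ by an independent uniform string changes the law of $(f(U),f,V)$ by at most $\frac12\sqrt{2^rp}$ in total variation.*

**Lemma 4** (Tverberg [13]). *Any family of at least $(M-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $M$ classes whose convex hulls have a common point.*

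Our codes are those of [1], with the quantifiers over cheating strategies written out as in [2].

**Definition 5.** An $(n,M,\epsilon_c,\epsilon_b,\epsilon_s)$ *commitment code* uses $\mathcal G$ exactly $n$ times in the commit phase, with any finite noiseless conversation before, between and after the uses. Both parties have private randomness. To reveal, Alice sends a message $m\in[M]$ and an opening. Bob decides from these and his view, which consists of his randomness, the channel outputs and the conversation. We require:

- **a)** Against honest Alice and for every strategy of Bob, his views under any two messages are within total variation distance $\epsilon_c$.
- **b)** Against honest Bob, let Alice use any strategy and then compute two openings from her view. The probability that they name different messages and are both accepted is at most $\epsilon_b$.
- **c)** If both parties are honest, every message is accepted with probability at least $1-\epsilon_s$.

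Let $M^*=M^*(n,\epsilon_c,\epsilon_b,\epsilon_s)$ be the supremum of the possible $M$. Put $\ell_c=\ln(1/\epsilon_c)$, define $\ell_b$ and $\ell_s$ likewise, and let $\ell=\ell_b+\ell_s$.

Bindingness involves two acceptances. At fixed errors this leads to a quadratic version of the Neyman–Pearson problem:

$$\beta(s,\epsilon)=\inf\big\{\mathbb E\,\phi(G+s)^2:\ \phi:\mathbb R\to[0,1],\ \mathbb E\,\phi(G)\ge1-\epsilon\big\}.$$

To solve it, note that $\phi^2+2z(1-\phi)\ge1-(1-z)_+^2$ for $\phi\in[0,1]$ and $z\ge0$, with equality at $\phi=\min\{1,z\}$. So if $L=d\mathbb P/d\mathbb Q$ and $\mathbb E_{\mathbb P}\phi\ge1-\epsilon$, then for every $a>0$

$$\mathbb E_{\mathbb Q}\phi^2\ge1-2a\epsilon-\mathbb E_{\mathbb Q}(1-aL)_+^2.\tag{4}$$

Equality holds if $\phi=\min\{1,aL\}$ and $\mathbb E_{\mathbb P}\phi=1-\epsilon$. Take $\mathbb P=\mathcal N(0,1)$ and $\mathbb Q=\mathcal N(s,1)$ with $s>0$. The optimal test is then $\phi_{s,t}(z)=\min\{1,e^{-s(z-t)}\}$, and integration gives

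$$1-\epsilon=\Phi(t)+e^{st+s^2/2}\,\Phi(-t-s),\qquad \beta(s,\epsilon)=\Phi(t-s)+e^{2st}\,\Phi(-t-s).\tag{5}$$

For $s'>s$, the shifted test $\phi(z)=\phi_{s,t}\big(z-\frac{s'-s}2\big)$ satisfies

$$\mathbb E\,\phi(G)>1-\epsilon,\qquad\mathbb E\,\phi(G+s')^2<\beta(s,\epsilon).\tag{6}$$

Thus $\beta$ is strictly decreasing in $s$. It is continuous because $\mathcal N(s,1)$ is continuous in total variation. It equals $(1-\epsilon)^2$ at $s=0$ by Jensen's inequality, and a threshold test shows that it tends to $0$ as $s\to\infty$.

**Definition 6.** We consider three error regimes.

- **(F) Fixed.** The errors $\epsilon_s\in(0,1)$ and $\epsilon_b\in(0,(1-\epsilon_s)^2)$ are fixed, $\epsilon_c\to0$, and $\ell_c=o(n)$. Here $s_*$ is the unique root of $\beta(s_*,\epsilon_s)=\epsilon_b$.
- **(V) Vanishing.** All three errors tend to zero and $\ell_c+\ell=o(n)$. Here $s_*=\sqrt{2\ell_b}+\sqrt{2\ell_s}$.
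- **(U) Uniform.** All three errors lie in $(0,1/10]$ and $\ell\le n$. Again $s_*=\sqrt{2\ell_b}+\sqrt{2\ell_s}$.

**Remark 7.** If $\epsilon_b\ge(1-\epsilon_s)^2$, then $M^*=\infty$. Bob can simply accept each message independently with probability $1-\epsilon_s$.

Our answers are expressed through

$$F_n(s)=\frac n2\ln\frac{\kappa P\sqrt n}{(1+P)s},\qquad E_c=\max\Big\{e,\frac{\ell_c}n\Big\},\qquad \Xi=\Big(\frac n\ell\Big)^{1/4}\frac{\ln E_c}{E_c}.$$

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They depend only on $P$ and on parameters declared fixed. In regime (U), all estimates are uniform in the errors.

Section III gives the protocol for regimes (F) and (V), and Section IV the protocol for regime (U). Section V proves the converses and states the main theorems. Section VI compares them with earlier constructions, and Section VII lists what remains open.

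## III. Proposed BC protocol and its security

In this section we work in regime (F) or (V). Fix $\eta\in(0,1)$ and put

$$h=\frac{(1+\eta)^2s_*}{\kappa\sqrt n}.$$

Then $h\to0$ and $nh\ge c\sqrt{n\ell_b}$.

### A. The code

We do not impose a minimum distance. We only require that few code words are close to any one input.

Draw $N'=\lfloor(\sqrt{nP}/(\sqrt{nh}+1))^{n-1}\rfloor$ independent uniform points on the power sphere. By (1), a given ball of radius $\sqrt{nh}+1$ contains $n$ or more of them with probability at most $1/n!$. The input ball has a $1$-net of size at most $(1+2\sqrt{nP})^n<n!$. Hence some choice of the points satisfies:

**(i)** Every admissible input has fewer than $n$ code words within distance $\sqrt{nh}$.

Next we extract clusters by the ball-growing method of [17]. Put $j_0=\lfloor n^{0.1}\rfloor$. Choose a remaining point $o$, and let $N_j$ count the remaining points within distance $jn^{0.3}$ of it. Since $N_0=1$ and $N_{j_0}\le N'$, some $j<j_0$ has $N_{j+1}\le(N')^{1/j_0}N_j$.

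Sort these $N_j$ points $u$ by the value of $\lfloor\|u-o\|^2\rfloor$, which gives at most $n$ classes. Keep the largest class as a cluster with centre $o$. Remove all $N_{j+1}$ points from further consideration, and repeat. The union $\mathcal C$ of the clusters satisfies (i) and also:

**(ii)** Words in different clusters are more than $n^{0.3}$ apart.

**(iii)** Each word $u$ is within $n^{0.4}$ of its centre $o_u$, and $\|u-o_u\|^2$ varies by at most $1$ within a cluster.

Since $\ln N'=O(n\ln n)$, the size $N=|\mathcal C|$ obeys

$$\ln N\ge(1-1/j_0)\ln N'-\ln n=\frac n2\ln\frac Ph-o(n).\tag{7}$$

Bob's test is based on the statistic

$$\Lambda(u,y)=\frac{\|y-u\|^2-n-\langle y-u,u\rangle/P}{2\kappa\sqrt n}\tag{8}$$

and on a non-increasing function $\phi$. In regime (V), $\phi$ is the indicator of $z\le(1+\eta)\sqrt{2\ell_s}$. In regime (F), it is the shifted test in (6) with $\epsilon=\epsilon_s$, $s=s_*$ and $s'=(1+\eta)s_*$.

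Let $K$ be a power of two in $[n^3/\epsilon_b,\,2n^3/\epsilon_b]$. Let $M$ be the largest power of two not exceeding $NK^{-1}(1+P)^{-n/2}e^{-2\eta n}$.

> **Commitment protocol**
>
> **Commit phase.**
> 1. Alice sends a uniformly random $u\in\mathcal C$ through $\mathcal G$.
> 2. After receiving $y$, Bob sends a random 2-universal hash function $g$ with $K$ values.
> 3. Alice draws a 2-universal hash function $f$ with $M$ values. She sends $g(u)$, $f$ and $f(u)\oplus m$.
>
> **Reveal phase.**
> 1. Alice announces $m$ and $u$.
> 2. Bob checks that $u\in\mathcal C$ and that both hash values agree. In regime (F) he also checks that $|\langle y-u,u-o_u\rangle|\le n^{0.45}$.
> 3. If these checks pass, he accepts with probability $\phi(\Lambda(u,y))$. For this he holds an independent private uniform variable for each code word.

### B. The protocol is concealing

The event that $\|Y\|^2\le n(1+P)(1+\eta)$ and $\|Y-u\|^2\ge n(1-\eta)$ has probability at least $1-e^{-cn}\ge\frac12$. Condition on it.

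On this event, $Y$ lies in a ball of volume at most $(2\pi e(1+P)(1+\eta))^{n/2}$, and the channel density is at most $(2\pi)^{-n/2}e^{-n(1-\eta)/2}$. However Bob chooses $g$, the answer $g(u)$ has at most $K$ values. So the probability of guessing $u$ from $Y$, Bob's randomness and $g(u)$ is at most

$$\frac{2K}N(1+P)^{n/2}e^{\eta n}\le\frac2Me^{-\eta n}.$$

By Lemma 3 and the triangle inequality, the views for two messages are within $e^{-cn}+\sqrt2\,e^{-\eta n/2}$ of each other. This is below $\epsilon_c$, because $\ell_c=o(n)$.

### C. The protocol is sound

Put $\Lambda_0=\Lambda(u,u+Z)$. Its law does not depend on $u$. By (3), for $z=o(\sqrt n)$,

$$\ln\mathbb E\,e^{z\Lambda_0}=\frac{z^2}2\big(1+O(|z|/\sqrt n)\big).\tag{9}$$

In regime (V), the Chernoff bound gives a rejection probability of at most $\epsilon_s^{1+\eta}$.

In regime (F), (9) shows that $\Lambda_0$ converges in law to $G$. The projection check fails with probability $o(1)$, since it tests a centred normal variable of standard deviation at most $n^{0.4}$. The acceptance probability therefore tends to $\mathbb E\,\phi(G)>1-\epsilon_s$.

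### D. The protocol is binding

Alice's input $x$ is fixed before $g$ is drawn. By (i), $g$ is injective on the words within distance $\sqrt{nh}$ of $x$, except with probability $n^2/K\le\epsilon_b/n$.

Fix Alice's randomness and such a $g$. Her two openings are now fixed, and are independent of $Z$ and of Bob's uniform variables. If they name different messages and pass the hash checks, their words satisfy $u\ne u'$ and $g(u)=g(u')$. Let $u$ be the one farther from $x$, and put $d=x-u$. Then $\|d\|^2>nh$.

The power constraint gives $-\langle d,u\rangle\ge\|d\|^2/2$. Therefore

$$\Lambda(u,x+Z)=\Lambda_0+\frac{\|d\|^2-\langle d,u\rangle/P+2\langle d,Z\rangle}{2\kappa\sqrt n}\ge\Lambda_0+\frac{\kappa\|d\|^2}{\sqrt n}+\frac{\langle d,Z\rangle}{\kappa\sqrt n}.$$

Outside an event of probability $e^{-c\|d\|^2}\le e^{-cnh}=o(\epsilon_b)$, it follows that

$$\Lambda(u,Y)\ge\Lambda_0+\frac{\kappa\|d\|^2}{(1+\eta)\sqrt n}\ge\Lambda_0+(1+\eta)s_*.\tag{10}$$

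In regime (V), acceptance of $u$ then requires $\Lambda_0\le-(1+\eta)\sqrt{2\ell_b}$. By (9) this has probability at most $\epsilon_b^{1+\eta}$. The total binding error is $o(\epsilon_b)$.

In regime (F) there are two cases. If $u$ and $u'$ lie in different clusters, then $\|d\|\ge n^{0.3}/2$. Now (10) gives $\Lambda(u,Y)\ge\Lambda_0+cn^{0.1}$, so $u$ is accepted with probability $o(1)$.

Suppose instead that they share a centre $o$. Since $u$ and $o$ lie on the power sphere,

$$\langle y,u-o\rangle=\langle y-u,u-o\rangle+\tfrac12\|u-o\|^2,$$

and likewise for $u'$. If both projection checks pass, (iii) gives $|\langle y,u-u'\rangle|\le2n^{0.45}+1$. Hence

$$|\Lambda(u,y)-\Lambda(u',y)|=\frac{2+1/P}{2\kappa\sqrt n}\,|\langle y,u-u'\rangle|=O(n^{-0.05}).$$

So the nearer word receives almost the same score as the farther one. The function $\phi$ is Lipschitz and non-increasing, and Bob uses independent uniform variables for the two words. Both are therefore accepted with probability at most

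$$\mathbb E\,\phi(\Lambda(u,Y))^2+o(1)\le\mathbb E\,\phi\big(G+(1+\eta)s_*\big)^2+o(1).$$

All estimates are uniform in Alice's strategy. By (6), the binding error is below $\epsilon_b$ for large $n$.

Finally, (7) and $\ln K=o(n)$ give $\ln M\ge F_n(s_*)-3\eta n-o(n)$. Since $\eta$ was arbitrary, we obtain the following.

**Theorem 8.** *In regimes (F) and (V), $\ln M^*\ge F_n(s_*)-o(n)$.* ∎

## IV. Super-exponential concealment

Lemma 3 costs about $2\ell_c$ nats of message length, so it yields nothing once $\ell_c\gg n\ln n$. In regime (U) we replace hashing by exact matching of moments.

Put $h=4\sqrt{2P\ell/n}$. If $4h\ge P$, then $\Xi\le C$, and $M=1$ already gives $M\ge(c\Xi)^n$. Otherwise take a maximal set on the power sphere with pairwise distances greater than $2\sqrt{nh}$. By (1), its size is

$$N\ge\Big(\frac P{4h}\Big)^{(n-1)/2}\ge\big(c\,(n/\ell)^{1/4}\big)^n.$$

Let $q=\max\{4,eP\}\,E_c/\ln E_c$ and $k=\lceil qn\rceil$. Map each word to the vector of its monomials of degrees $1,\dots,k$. The dimension $D$ of this vector satisfies

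$$D+1=\binom{n+k}n\le\big(e(q+2)\big)^n.$$

By Lemma 4 there are $M=\lceil N/(D+1)\rceil\ge(c\Xi)^n$ disjoint classes of words, carrying probability distributions $\mu_1,\dots,\mu_M$ whose moments agree up to degree $k$.

> **Moment-matching protocol**
>
> **Commit phase.** Alice draws $u$ from $\mu_m$ and sends it through $\mathcal G$.
>
> **Reveal phase.** Alice announces $m$ and $u$. Bob accepts if $u$ belongs to class $m$ and $\langle y-u,u\rangle\ge-\sqrt{2nP\ell}$.

An honest opening is rejected with probability at most $e^{-\ell}\le\epsilon_s$.

For bindingness, take any admissible input $x$ and two distinct words. One of them, say $u$, has $\|x-u\|^2>nh$. The power constraint gives $\langle x-u,u\rangle\le-nh/2=-2\sqrt{2nP\ell}$. So $u$ is accepted with probability at most $e^{-\ell}\le\epsilon_b$.

For concealment put $\nu=\mu_m-\mu_{m'}$. The Cauchy–Schwarz inequality and the matching moments give

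$$\|\nu*\varphi_1\|_1^2\le\int\frac{(\nu*\varphi_1)^2}{\varphi_1}=\iint e^{\langle u,u'\rangle}\,d\nu(u)\,d\nu(u')\le4\sum_{j>k}\frac{(nP)^j}{j!}\le4\Big(\frac{enP}k\Big)^k.$$

We have $k/(enP)\ge E_c/\ln E_c\ge\sqrt{E_c}$ and $k\ge4nE_c/\ln E_c$. The total variation distance is therefore at most $e^{-nE_c}\le\epsilon_c$. This proves our second lower bound.

**Theorem 9.** *In regime (U), $M^*\ge(c\Xi)^n$. No noiseless communication is needed in the commit phase.* ∎

## V. Main results: converses and optimal message length

Fix any commitment code and a constant $\lambda\in(0,1)$. In this section

$$h=\frac{\lambda^2s_*}{\kappa\sqrt n},\qquad\alpha=\sqrt{1-(1+n^{-1/8})\,h/P}.$$

In regimes (F) and (V), $\lambda$ is arbitrary and $h\to0$. In regime (U) we have $h\le2\lambda^2/\kappa$, and we take $\lambda$ sufficiently small in terms of $P$. In all cases $nh\ge c\sqrt n$.

### A. A cheating strategy against every protocol

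For $\theta\in[0,1]$ put $b=\alpha^{-\theta}$ and $v=1-\theta b^2h$. Define an experiment $\mathbb P_\theta$ in which the two honest programs run with a uniformly random message $J$. Whenever Alice's program produces a channel input $U_i$, Bob's program receives $Y_i$, where

$$X_i=\alpha U_i+\sqrt h\,W_i,\qquad Y_i=bX_i+\sqrt v\,Z_i,$$

and $W_i,Z_i$ are fresh standard normal variables. The resulting channel from $U_i$ to $Y_i$ has

$$\text{gain }\ \alpha^{1-\theta}\le1,\qquad\text{noise variance }\ 1+(1-\theta)b^2h\ge1.\tag{11}$$

Thus $\mathbb P_1$ reproduces the honest protocol. Under $\mathbb P_0$, it is $X$ that passes through the true channel.

Let $A$ consist of $J$ and the randomness of Alice's program. Let $R$ be Bob's randomness and $T$ the conversation. Relative to the prior laws of $A$ and $R$, the joint density of $(A,R,X,Y,T)$ is

$$\big[I_A(a,\mathsf t)\,\varphi_h(x-\alpha u(a,\mathsf t))\big]\cdot\big[\varphi_v(y-bx)\,I_B(r,y,\mathsf t)\big].\tag{12}$$

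Here $u(a,\mathsf t)$ is the input sequence produced by Alice's program. The indicators $I_A,I_B$ say that each party's messages in $\mathsf t$ agree with that party's program.

Only the first bracket contains $a$. So the conditional law of $A$ given $(X,Y,T,R)$ depends on $(X,T)$ alone, and it is the same for every $\theta$. Let $A'$, with message $J'$, be a conditionally independent second sample from this law.

> **Cheating strategy**
>
> **Commit phase.** Alice runs her honest program but sends $X_i$ in place of $U_i$. If this would exceed her power budget, she sends zeros from then on.
>
> **Reveal phase.** She samples $A'$ given $(X,T)$ and prepares the honest openings for $A$ and $A'$.

Let $\Omega$ be the event $\|X\|^2\le nP$. On $\Omega$ this attack coincides with $\mathbb P_0$, so

$$\mathbb P_0(\Omega,\ J\ne J',\ \text{both accepted})\le\epsilon_b.\tag{13}$$

Moreover,

$$\|X\|^2\le nP-n^{7/8}h+h(\|W\|^2-n)+2\alpha\sqrt h\,\langle U,W\rangle.$$

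By (2) and Chebyshev's inequality, for every $\theta$,

$$\mathbb E_\theta\|X\|^2\le nP,\qquad\mathbb P_\theta(\Omega^c)=O(n^{-1/4}).\tag{14}$$

### B. Bindingness makes the message guessable

Let $p_\theta$ be the best probability of guessing $J$ from $(X,T)$ under $\mathbb P_\theta$. Since $J'$ is one such guess, $p_\theta\ge\mathbb P_\theta(J=J')$.

*Regime (F).* Let $\phi$ be the probability that the opening for $A$ is accepted, conditioned on $(X,Y,T,R)$. By (12) it is the same function for every $\theta$. Soundness gives $\mathbb E_1\phi\ge1-\epsilon_s$. Conditional independence of $A$ and $A'$, together with (13) and (14), gives

$$\mathbb E_0\phi^2\le\epsilon_b+p_0+o(1).\tag{15}$$

We now identify the limiting likelihood ratio. Let $\bar X$ be $X$ cut off as in the attack, and append a nonnegative coordinate $\bar X_{n+1}$ so that $\|\bar X\|^2=nP$. Extend each experiment by an output $b\bar X_{n+1}+\sqrt vZ_{n+1}$ that neither party sees. Let $L=d\mathbb P_1/d\mathbb P_0$ for the extended experiments. Under $\mathbb P_0$ and on $\Omega$, (12) gives

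$$\ln L=-\frac{n+1}2\Big(\ln v+\frac{1-v}v\Big)-\frac{(b-1)^2nP}{2v}-\frac{1-v}{2v}\big(\|Z\|^2-n-1\big)+\frac{b-1}v\langle\bar X,Z\rangle,$$

where $Z$ has $n+1$ coordinates and $b,v$ take their values at $\theta=1$.

Here $1-v\sim h$ and $b-1\sim h/(2P)$. By (3) and (14), $\ln L$ converges in law to $\mathcal N(-s^2/2,s^2)$ with $s=\kappa h\sqrt n=\lambda^2s_*$. This is also the law of $\ln L$ under $\mathbb Q$ in the Gaussian problem defining $\beta(s,\epsilon_s)$.

Apply (4) with the value of $a$ that gives equality in that problem. Since $(1-aL)_+^2$ is bounded and continuous in $L$, we get $\mathbb E_0\phi^2\ge\beta(\lambda^2s_*,\epsilon_s)-o(1)$. With (15),

$$\liminf_{n\to\infty}p_0\ge\beta(\lambda^2s_*,\epsilon_s)-\epsilon_b>0.$$

*Regimes (V) and (U).* Take $\theta=\sqrt{2\ell_b}/s_*$. We compare $\mathbb P_\theta$ with both $\mathbb P_0$ and $\mathbb P_1$.

Consider a channel with gain $a$ and noise $\sqrt\sigma N$, where $N$ is standard normal, driven by an adaptive input $V$. Its log-likelihood ratio with respect to the true channel is

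$$\frac n2(\sigma-1-\ln\sigma)+\frac{(a-1)^2}2\|V\|^2+\Big[\frac{\sigma-1}2(\|N\|^2-n)+(a-1)\sqrt\sigma\,\langle V,N\rangle\Big].\tag{16}$$

To compare with $\mathbb P_0$, take $V=X$, $a=b$ and $\sigma=v$. Up to factors $1+O(h+n^{-1/8})$, we have $|\sigma-1|=\theta h$ and $|a-1|=\theta h/(2P)$. Also $n\kappa^2\theta^2h^2=2\lambda^4\ell_b$. So on $\Omega$ the first two terms of (16) sum to at most $\lambda^3\ell_b$. By (2), the bracket has mean zero and variance at most $2\lambda^3\ell_b$.

Split the event in (13) according to whether (16) exceeds $\lambda\ell_b$. Use Chebyshev's inequality where it does, and a change of measure where it does not. The $\mathbb P_\theta$-probability of that event is then at most $\Psi(\epsilon_b)$, where

$$\Psi(\epsilon)=\epsilon^{1-\lambda}+\frac{2\lambda}{(1-\lambda^2)^2\ln(1/\epsilon)}.$$

To compare with $\mathbb P_1$, consider only $(A,R,Y,T)$, and take $V=U$ with the gain and variance in (11). The same estimates hold with $1-\theta$ and $\ell_s$ in place of $\theta$ and $\ell_b$. Hence each of the two openings is rejected under $\mathbb P_\theta$ with probability at most $\Psi(\epsilon_s)$. Altogether,

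$$p_\theta\ge1-2\Psi(\epsilon_s)-\Psi(\epsilon_b)-O(n^{-1/4}).$$

In regime (V) the right side tends to $1$. In regime (U) it is at least $0.6$ once $\lambda$ is small and $n$ is large. We record both cases, and keep these values of $\theta$ from now on.

**Proposition 10.** *In regime (F), with $\theta=0$, we have $p_\theta\ge c$. In regimes (V) and (U), with $\theta=\sqrt{2\ell_b}/s_*$, we have $p_\theta\ge0.6$.* ∎

### C. Concealment limits the number of guessable messages

Put $\omega_0=\sqrt v/b\le1$. For $0\le\omega\le\omega_0$, split the noise between $X$ and $Y$ into two independent parts:

$$\tilde Y=X+\omega Z',\qquad Y=b\tilde Y+\sqrt{v-b^2\omega^2}\,Z''.$$

Let $Q_m$ be the law of $(\tilde Y,T)$ given $J=m$, and put $\delta(\omega)=\max_m\|Q_m-Q_1\|_{\rm TV}$.

A dishonest Bob can simulate the channel (11) by scaling his outputs and adding noise. At $\omega=\omega_0$ we have $\tilde Y=Y/b$, and at $\omega=0$ we have $\tilde Y=X$. Therefore

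$$\delta(\omega_0)\le\epsilon_c,\qquad p_\theta\le\frac1M+\delta(0).\tag{17}$$

**Lemma 11.** *For $0<\omega\le\omega_0$,*

$$p_\theta\le2\delta(\omega)+O(n^{-1/4})+\frac{2e^{n^{3/4}}}M\left(\frac{P(h+\omega^2)}{h(P+\omega^2)}\right)^{n/2}.$$

*Proof.* Put $\zeta=n^{-1/4}$, $\mu=P/(P+\omega^2)$, $D=\mu\omega^2$ and $h'=h\omega^2/(h+\omega^2)$. We discard three events.

First, $X-\mu\tilde Y=(1-\mu)X-\mu\omega Z'$. On $\Omega$, its squared norm is at most $nD$ plus a centred term. By (2) and (14), this term has variance at most $nD^2(2\mu^2+4\mu(1-\mu))\le2nD^2$. So $\|X-\mu\tilde Y\|^2\le nD(1+\zeta)$, except with probability $O(n^{-1/4})$.

Second, put $S=\sqrt hW+\omega Z'$ and $N=\sqrt hW-hS/(h+\omega^2)$. Then $N\sim\mathcal N(0,h'I_n)$ is independent of $(A,R,S,Z'')$. These variables determine $J,U,\tilde Y,T$ and $X-N$. Except with probability $2/\sqrt n$, we have $\|N\|^2\ge nh'(1-\zeta)$. On that event the conditional density of $X$ given $(A,R,S,Z'')$ is at most

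$$\bar p=(2\pi h')^{-n/2}e^{-n(1-\zeta)/2}.$$

Third, the set on which the density of $Q_m$ exceeds twice that of $Q_1$ has $Q_m$-probability at most $2\delta(\omega)$.

Now fix a guessing rule $\hat m(x,\mathsf t)$ and define

$$\Gamma_m(\tilde y,\mathsf t)=\{x:\ \hat m(x,\mathsf t)=m,\ \|x-\mu\tilde y\|^2\le nD(1+\zeta)\}.$$

For different $m$ these are disjoint subsets of one ball. Outside the three discarded events, the probability of a correct guess is thus at most

$$\frac1M\sum_m2\bar p\int{\rm vol}(\Gamma_m)\,dQ_1\le\frac{2\bar p}M\big(2\pi eD(1+\zeta)\big)^{n/2}\le\frac2M\Big(\frac D{h'}\Big)^{n/2}e^{\zeta n}.\qquad∎$$

### D. Very good concealment survives a reduction of the noise

When $\epsilon_c$ is super-exponentially small, we want to apply Lemma 11 with a small $\omega$. The power constraint makes this possible.

**Lemma 12.** *For every $B>0$ there is $C_0=C_0(P,B)$ with the following property. Let $(V,U)$ and $(V',U')$ be random pairs with $U,U'$ in the input ball. For an independent $Z\sim\mathcal N(0,I_n)$, let $d(w)$ be the total variation distance between $(V,U+wZ)$ and $(V',U'+wZ)$. If $E\ge C_0$ and $d(1)\le e^{-nE}$, then $d(w)\le e^{-Bn}$ for all $w\ge C_0\ln E/E$.*

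*Proof.* Put $r=\sqrt{nP}$, $k=\lfloor nE/(2\ln E)\rfloor$, $q=k/n$ and $\rho=k/(2e^2r)$. For large $E$ we have $\sqrt n\le\rho\le E\sqrt n/2$.

Write the difference of the laws of the two pairs as $\pi(da)\,\nu_a(du)$. Here $\pi$ is a probability measure, and the signed measures $\nu_a$ satisfy $\int\|\nu_a\|_1\,d\pi\le2$. We first bound their Fourier transforms $\hat\nu_a$.

Fix a unit vector $\xi_0$ and a complex function $\chi$ with $|\chi|\le1$. For real $z$ let

$$f(z)={\rm Re}\int\chi(a)\,\hat\nu_a(z\xi_0)\,d\pi(a).$$

The hypothesis gives $|f(z)|\le2e^{-nE+z^2/2}$. Also $|f^{(k)}|\le2r^k$, so the Taylor polynomial $p$ of degree $k-1$ at zero satisfies $|f(z)-p(z)|\le2(er|z|/k)^k$.

The extremal property of Chebyshev polynomials [18] gives

$$\max_{|z|\le\rho}|p(z)|\le(2\rho/\sqrt n)^k\max_{|z|\le\sqrt n}|p(z)|.$$

Since $(2\rho/\sqrt n)^k\le E^k\le e^{nE/2}$, we find for $|z|\le\rho$ that

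$$|f(z)|\le2e^{-n(E-1)/2}+2\Big(\frac{2er\rho}k\Big)^k+2\Big(\frac{er\rho}k\Big)^k\le6e^{-k}.$$

Optimising over $\chi$ yields

$$\int|\hat\nu_a(\xi)|\,d\pi(a)\le6e^{-k}\qquad\text{for }\|\xi\|\le\rho.\tag{18}$$

Now take a large constant $H$. Put $w=\sqrt{Hn}/\rho$ and $\tau=\Pr\{\|Z\|^2>Hn\}\le(\sqrt2\,e^{-H/4})^n$. Let $\psi=\sqrt{\varphi_{w^2}}$, and obtain $\psi_0$ by restricting the Fourier transform of $\psi$ to $\|\xi\|\le\rho/2$.

Plancherel's identity gives $\|\psi-\psi_0\|_2^2=\tau$, and so $\|\varphi_{w^2}-\psi_0^2\|_1\le2\sqrt\tau$. The Fourier transform of $\psi_0^2$ is bounded by $1$ and vanishes outside the ball $\mathcal B_\rho$ of radius $\rho$.

For large $E$ we have $w\sqrt{Hn}\le r$. Each noisy vector then leaves $\mathcal B_{2r}$ with probability at most $\tau$. Inside $\mathcal B_{2r}$, replace $\varphi_{w^2}$ by $\psi_0^2$ and use Fourier inversion with (18). This gives

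$$2d(w)\le2\tau+4\sqrt\tau+\frac{{\rm vol}(\mathcal B_{2r})\,{\rm vol}(\mathcal B_\rho)}{(2\pi)^n}\,6e^{-k}\le6\sqrt\tau+6(qe^{-q})^n.$$

Choose first $H$ and then $C_0$ so large that the right side is at most $2e^{-Bn}$ and $w\le C_0\ln E/E$. The claim follows because $d$ is non-increasing. ∎

Lemma 12 assumes that the noise is independent of the side information. This fails for our conversation $T$, since Bob's messages may depend on his outputs. We remove the dependence by another change of measure.

Work in regime (U) and let $0\le\omega\le\frac12$. For small $\lambda$ we have $\omega\le\omega_0$ and $v''=v-b^2\omega^2\ge\frac12$. Let $\mathbb P^\circ$ be the experiment in which Bob's program receives an independent $Y\sim\mathcal N(0,I_n)$, while $\tilde Y$ is generated from $U$ as before.

A dishonest Bob can run his program on such fake outputs while recording the true outputs $U+Z$. So for any two messages, the laws of $((Y,T),U+Z)$ under $\mathbb P^\circ$ are within $\epsilon_c$ of each other. In this experiment $Z$ is independent of $(Y,T,U)$. Likewise, $\tilde Y/\alpha$ equals $U$ plus independent Gaussian noise of variance at least $h+\omega^2$.

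Take $B=50(P+2)+2$, let $C_0>e$ be given by Lemma 12, and put $w=C_0\ln E_c/E_c$. Suppose that $E_c\ge C_0$ and $h+\omega^2\ge w^2$. Then, for any two messages, the laws of $(Y,T,\tilde Y)$ under $\mathbb P^\circ$ are within $e^{-Bn}$ of each other.

Factorising as in (12), we find that for every message the density of $(Y,T,\tilde Y)$ under $\mathbb P_\theta$ relative to $\mathbb P^\circ$ is the same function,

$$\frac{\varphi_{v''}(y-b\tilde y)}{\varphi_1(y)}\le2^{n/2}e^{\|y\|^2/2}.$$

This is at most $e^{(B-1)n}$ when $\|y\|^2\le100n(P+2)$. By (11), $\mathbb E_\theta[\|Y\|^2\mid J]\le n(P+2)$, so that condition fails with probability at most $0.01$ for each message. We conclude:

**Proposition 13.** *In regime (U), if $E_c\ge C_0$, $0\le\omega\le\frac12$ and $h+\omega^2\ge w^2$, then $\delta(\omega)\le0.01+e^{-n}$.* ∎

### E. The optimal message length

**Theorem 14** (Second-order term). *In regimes (F) and (V),*

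$$\ln M^*=\frac n4\ln n+\frac n2\ln\frac{\sqrt{P(1+2P)}}{2(1+P)\,s_*}+o(n).$$

*In regime (V), $s_*=\sqrt{2\ln(1/\epsilon_b)}+\sqrt{2\ln(1/\epsilon_s)}$. In regime (F), $s_*$ is the root of $\beta(s_*,\epsilon_s)=\epsilon_b$, with $\beta$ given by (5).*

*Proof.* The right side is $F_n(s_*)+o(n)$, so the lower bound is Theorem 8. For the upper bound, apply Lemma 11 with $\omega=\omega_0$. Proposition 10 gives $p_\theta\ge c$, and (17) gives $\delta(\omega_0)\to0$. Since $h\to0$ and $\omega_0\to1$,

$$\ln M\le\frac n2\ln\frac P{(1+P)h}+o(n)=F_n(s_*)+n\ln\frac1\lambda+o(n).$$

Now let $\lambda\to1$. ∎

**Theorem 15** (Price of concealment). *There are positive constants $c,C,n_0$, depending only on $P$, such that for all $n\ge n_0$ and all $\epsilon_c,\epsilon_b,\epsilon_s\in(0,1/10]$ with $\epsilon_b\epsilon_s\ge e^{-n}$,*

$$(c\,\Xi)^n\le M^*\le\max\{1,(C\,\Xi)^n\},$$

*where*

$$\Xi=\left(\frac n{\ln(1/(\epsilon_b\epsilon_s))}\right)^{1/4}\frac{\ln E_c}{E_c},\qquad E_c=\max\Big\{e,\frac1n\ln\frac1{\epsilon_c}\Big\}.$$

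*Proof.* The lower bound is Theorem 9. For the upper bound, recall that $p_\theta\ge0.6$ and $c\sqrt{\ell/n}\le h\le1$. There are three cases.

If $E_c<C_0$ or $w>\frac12$, then $E_c$ is bounded by a constant. Lemma 11 with $\omega=\omega_0$ and $\delta(\omega_0)\le0.1$ gives $M\le Ce^{n^{3/4}}(2/h)^{n/2}\le(C\Xi)^n$.

If $E_c\ge C_0$, $w\le\frac12$ and $w^2>h$, use Proposition 13 and Lemma 11 with $\omega=w$. They give $M\le Ce^{n^{3/4}}(2w^2/h)^{n/2}\le(C\Xi)^n$.

If $E_c\ge C_0$ and $w^2\le h$, use Proposition 13 with $\omega=0$. Then (17) gives $0.6\le1/M+0.02$, so $M=1$. ∎

**Corollary 16.** *Let all three errors lie in $(0,1/10]$.*

1. *If $\ell=n^{a_1+o(1)}$ and $\ell_c=n^{1+a_2+o(1)}$, with $0\le a_1<1$ and $a_2\ge0$, then*
$$\frac{\ln M^*}{n\ln n}\to\max\Big\{0,\frac{1-a_1}4-a_2\Big\}.$$
2. *For fixed $\epsilon_b,\epsilon_s$, the infimum of the $\epsilon_c$ for which $M^*\ge2$ is $\exp[-\Theta(n^{5/4}\ln n)]$.*
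3. *Always $\ln M^*\le\frac n4\ln n+O(n)$. Hence $\dot C_{\rm BC}(\mathcal G)=\frac14$.*

*Proof.* For part 1, substitute into Theorem 15. For part 2, take $E_c=an^{1/4}\ln n$ with $a$ constant, so that $\Xi\to1/(4a\ell^{1/4})$. Theorem 15 gives $M^*\ge2$ for small $a$ and $M^*=1$ for large $a$. For part 3, enlarge all three errors to $1/10$ and apply Theorem 15. The matching achievability follows from Theorem 2 or Theorem 8. ∎

## VI. Comparison with previous BC constructions

At the errors of Theorem 2 we have $\ell=\Theta(\ln^2n)$ and $E_c=\Theta(\ln n)$. For every fixed $\gamma>0$, Theorem 15 then gives

$$\ln M^*=\frac n4\ln n-\frac32\,n\ln\ln n+n\ln\ln\ln n+O(n).$$

So the loss of $\gamma n\ln n$ in [1] comes from hashing and can be avoided. The rate $\frac14$ remains achievable whenever $\ell_c=n^{1+o(1)}$ and $\ell=n^{o(1)}$.

The verifier in [3] uses a typicality test, and the one in [1] a projection test. As observed in [1], both reach the rate $\frac14$. The statistic (8), which is optimal at the next order, is a linear combination of the two. They contribute the summands $\frac12$ and $\frac1{4P}$ of $\kappa^2$.

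Corollary 16 shows that multi-layer DI codes cannot give the rate $\frac12$ against a dishonest sender. A second layer nevertheless has a role at fixed errors. In Section III-D it forces two accepted openings to have almost the same score, which is how the protocol attains the quadratic bound $\beta$.

## VII. Discussion and conclusions

The optimal message length is governed by two scales per coordinate. A cheating sender can perturb her input by about $(\ell/n)^{1/4}$ without being detected at the required confidence. A concealment error $\epsilon_c$ requires the messages to remain indistinguishable down to a noise level of about $\ln E_c/E_c$. The quantity $\Xi$ is the ratio of the second scale to the first, and commitment becomes impossible when this ratio falls below a constant.

Two features of the model matter. The constant $\kappa$ uses the power constraint on the cheating sender. The converses use concealment against a receiver who may deviate from the protocol. Both belong to the fully dishonest setting studied here.

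We have not determined the exact linear term when $\epsilon_c$ stays constant, when only one of $\epsilon_b,\epsilon_s$ vanishes, or when an error decays exponentially or faster. We also do not know whether a protocol without a message from Bob can attain Theorem 14. Finally, our codes are shown to exist but are not constructed efficiently.
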